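# Optimal oracle inequalities for penalised least squares under a weak Poincaré inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimators with a convex penalty when the noise vector satisfies a weak Poincaré inequality. Its coordinates may be dependent and heavy tailed. For every design and every convex penalty, we show that a Gaussian oracle remainder $R\in[1/n,1]$ becomes, after rescaling the penalty, a remainder of order $R\log(e/R)$ times the squared noise scale, plus an additive confidence term. For the Lasso, $R=s\log(ep/s)/n$, so the dependence on $p$ is logarithmic however heavy the tails are. A lower bound valid for all estimators shows that both terms are optimal for every doubling Poincaré function. The main tool is a comparison of the noise with a Gaussian vector, which requires neither independence nor log-concavity.

## 1 Introduction

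The prediction error of penalised least squares is well understood for Gaussian noise. Under a compatibility or restricted eigenvalue condition, the Lasso satisfies sparsity oracle inequalities [7], and these extend to decomposable norms [4]. The optimal remainder $s\log(ep/s)/n$ is also attained for independent sub-Gaussian errors [5]. Much less is known for errors that are both dependent and heavy tailed.

We consider the model
$$\mathbf Y=\mathbf f+\xi\in\mathbb R^n. \tag{1}$$
The noise has a density and satisfies a weak Poincaré inequality: for a nonincreasing function $\gamma:(0,1/4]\to(0,\infty)$ and all bounded locally Lipschitz $h$,
$$\operatorname{Var}h(\xi)\le\gamma(\varepsilon)\,\mathbb E|\nabla h(\xi)|^2+\varepsilon\,(\sup h-\inf h)^2,\qquad 0<\varepsilon\le 1/4. \tag{2}$$
With $\|z\|_n^2=\frac1n\sum_i z_i^2$ and a convex penalty $F$, the estimator is
$$\hat\beta\in\arg\min_{\beta\in\mathbb B}\ \|\mathbf Y-\mathbb X\beta\|_n^2+F(\beta). \tag{3}$$

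This is the setting of Abdillahi-Ali, Azzaoui, Guillin, Le Mailloux and Matsui [1]. Their main result [1, Theorem 3.1] treats decomposable norms. It assumes a level $\tau$ for which the event
$$\Omega=\Big\{\sup_{\|u\|\le1}\tfrac1n\xi^T\mathbb Xu\le\tau\Big\}$$
has probability at least $1/2$, and they find $\tau$ by a union bound. For the Lasso, this method gives a remainder of order $s\log^2(p)/n$ when $\gamma$ is constant, and a power of $p$ when $\gamma$ is polynomial.

Our main result, Theorem 3.1, removes the hypothesis on $\Omega$ and covers all convex penalties. To describe it for the Lasso, put
$$\rho(\delta)=2\sum_{i\ge4:\ 2^{-i}>\delta/8}\sqrt{\gamma(2^{-i})},\qquad 0<\delta<1/2. \tag{4}$$
Suppose that the noise is symmetric, the columns are normalised and the compatibility factor is of order $\sqrt s$. Then, with probability $1-\delta$, the remainder is of order
$$\gamma(2^{-7})\,R\log\frac eR+\frac{\rho(\delta)^2}{n},\qquad R=\frac{s\log(ep/s)}n\le 1. \tag{5}$$
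The growth of $\gamma$ at zero affects only the confidence term. Theorem 4.2 shows that no estimator improves on (5) over this class of designs and noises. For the identity design and independent errors, the optimal rates were found in [11].

The proof rests on a Gaussian comparison, Proposition 2.2. The closest earlier results we know concern log-concave vectors. Eldan and Lehec [12] compared their norms with Gaussian norms. Brazitikos [9, Corollary 1.3] proved for them an inequality of the same form as ours, which would give the first term of (5) for log-concave noise. His proof uses a spectral gap and the Brascamp–Lieb inequality. Under (2) neither is available, and $\xi$ need not have a mean.

## 2 Setting and preliminary results

Let $\mathbb B$ be a closed convex subset of a Hilbert space $\mathcal H$, let $\mathbb X:\mathcal H\to\mathbb R^n$ be linear and deterministic, and let $F:\mathcal H\to\mathbb R^+$ be convex. We assume that the minimum in (3) is attained. We write $|\cdot|$ for the Euclidean norm and $\langle z,z'\rangle_n=z^Tz'/n$. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$, independent of $\xi$.

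Inequality (2) is invariant under translations of $\xi$, so the noise scale must also account for centring.

**Assumption 2.1.** *The noise satisfies (2), and $\rho_0\ge8\sqrt{\gamma(2^{-7})}$ is such that $\mathbb P(v^T\xi\le\rho_0)\ge1/2$ for all unit vectors $v$.*

Such a number always exists. For symmetric noise one may take $\rho_0=8\sqrt{\gamma(2^{-7})}$.

### 2.1 Preliminary results

For $\beta\in\mathbb B$ and $z\in\mathbb R^n$, let $\Delta_{F,\beta}(z)$ be the least $t\ge0$ such that
$$\langle z,\mathbb Xu\rangle_n+\tfrac12\big(F(\beta)-F(\beta+u)\big)\le t\|\mathbb Xu\|_n\quad\text{whenever }\beta+u\in\mathbb B, \tag{6}$$
and let it be $+\infty$ if there is no such $t$. This function of $z$ is either identically infinite, or convex and 1-Lipschitz for $\|\cdot\|_n$. Moreover $\Delta_{\sigma F,\beta}(\sigma z)=\sigma\Delta_{F,\beta}(z)$ for $\sigma>0$.

The following bound is standard; compare [4, Proposition 3.2] and the distance to the subdifferential in [20].

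**Proposition 2.1.** *Every solution of (3) satisfies, for all $\beta\in\mathbb B$,*
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\|\mathbb X\beta-\mathbf f\|_n^2+\Delta_{F,\beta}(\xi)^2 .$$

*Proof.* Put $u=\hat\beta-\beta$ and $\Delta=\Delta_{F,\beta}(\xi)$, which we may assume finite. Optimality of $\hat\beta$ on the segment joining it to $\beta$ gives $2\langle\mathbb X\hat\beta-\mathbf Y,\mathbb Xu\rangle_n\le F(\beta)-F(\hat\beta)$. Hence
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2-\|\mathbb X\beta-\mathbf f\|_n^2=2\langle\mathbb X\hat\beta-\mathbf f,\mathbb Xu\rangle_n-\|\mathbb Xu\|_n^2\le2\Delta\|\mathbb Xu\|_n-\|\mathbb Xu\|_n^2\le\Delta^2.\qquad\square$$

Accordingly, we call
$$\mathcal R_F(\beta)=\mathbb E\,\Delta_{F,\beta}(Z)^2$$
the *Gaussian remainder* of the penalty.

The next lemma uses the recursion behind [2, Theorem 8], with a different value of $\varepsilon$ at each step.

**Lemma 2.1.** *Assume (2). If $h$ is 1-Lipschitz and $\mathbb P(h(\xi)\le a)\ge1/2$, then $\mathbb P(h(\xi)>a+\rho(\delta))\le\delta$.*

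*Proof.* Let $q(t)=\mathbb P(h(\xi)>t)$. For $t\ge a$ and $d=2\sqrt{\gamma(\varepsilon)}$, the function $\phi=\min\{(h-t)_+/d,1\}$ vanishes with probability at least $1/2$. Thus $\operatorname{Var}\phi\ge\frac12\mathbb E\phi^2$, and (2) gives
$$\tfrac12q(t+d)\le\tfrac14\big(q(t)-q(t+d)\big)+\varepsilon .$$
If $q(t)\le2^{-j}$ and $\varepsilon=2^{-j-3}$, it follows that $q(t+d)\le2^{-j-1}$. Iterate for $1\le j<\lceil\log_2(1/\delta)\rceil$. □

Since $\rho(1/20)\le\rho_0$, a 1-Lipschitz function $h$ with median $m$ satisfies
$$\mathbb P(h(\xi)>m+\rho_0)\le\tfrac1{20},\qquad\mathbb P(h(\xi)<m-\rho_0)\le\tfrac1{20}. \tag{7}$$

We now extract a true spectral gap from (7). Removing a maximal poorly connected set is a familiar way to find expanders in graphs; see for instance [13]. The last step of the proof is the usual argument for Cheeger's inequality [14].

**Lemma 2.2.** *Under Assumption 2.1, let $\theta=16\rho_0$, $x=\xi$ and $y=\xi+\theta Z$. There are Borel sets $A_*,B_*$ such that $\mathcal E=\{x\notin A_*,\ y\notin B_*\}$ has probability at least $3/4$, and $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$ has the following properties.*

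1. *Almost surely, the conditional law of $Z$ given $x$ has density at most $4$ with respect to the standard Gaussian law.*
2. *For all $\phi(x),\psi(y)\in L^2(\mathbb P')$,*
$$\operatorname{Var}'\phi(x)+\operatorname{Var}'\psi(y)\le32\,\mathbb E'\big(\phi(x)-\psi(y)\big)^2. \tag{8}$$

*Proof.* For a pair $U=(A,B)$ of Borel sets, write
$$v(U)=\mathbb P(x\in A)+\mathbb P(y\in B),\qquad\partial(U)=\mathbb E|1_A(x)-1_B(y)|.$$
Set operations on pairs are taken componentwise. Call $U$ *isolated* if $\partial(U)\le v(U)/4$.

**Step 1: no isolated pair has $v(U)\in[1/4,5/4]$.** The function $h(z)=\mathbb P(z+\theta Z\in B)$ takes values in $[0,1]$. Its Lipschitz constant is at most $1/(\theta\sqrt{2\pi})\le1/(40\rho_0)$. If $m$ is a median of $h(x)$, then (7) gives
$$\mathbb E|h(x)-m|\le\tfrac1{40}+\tfrac{1-m}{20}+\tfrac m{20}=\tfrac3{40}.$$
Put $a=\mathbb P(x\in A)$, $b=\mathbb P(y\in B)$ and $v=a+b$. Then
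$$\mathbb P(x\in A,y\in B)=ab+\mathbb E\big[(1_A(x)-a)(h(x)-m)\big]\le\tfrac{v^2}4+\tfrac3{40}.$$
Therefore $\partial(U)\ge v-v^2/2-3/20$, and an isolated pair satisfies $v(3/2-v)\le3/10$. On $[1/4,5/4]$ the left side is at least $5/16>3/10$.

**Step 2: removal of a maximal pair.** The family of isolated pairs with $v\le1/4$ contains the empty pair and is closed under increasing countable unions. Choose an increasing sequence $U_j$ in it such that $v(U_{j+1})$ is within $1/j$ of the supremum of $v$ over members containing $U_j$. Its union $U_*=(A_*,B_*)$ is a member, and no member containing it has larger $v$. In particular $\mathbb P(\mathcal E)\ge3/4$.

Let $W=(A,B)$ be disjoint from $U_*$, with $v(W)\le1$. We claim that
$$\partial_{\mathcal E}(W):=\mathbb E\big[1_{\mathcal E}|1_A(x)-1_B(y)|\big]\ge v(W)/4. \tag{9}$$
Indeed, $\partial(U_*\cup W)\le\partial(U_*)+\partial_{\mathcal E}(W)$. If (9) failed, then $v(W)>0$ and $U_*\cup W$ would be isolated with $v\le5/4$. By Step 1 it would belong to the family, contradicting maximality.

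Taking $W=(A,\emptyset)$ in (9), for arbitrary $A\subset A_*^c$, shows that $\mathbb P(y\notin B_*\mid x)\ge1/4$ almost surely on $\{x\notin A_*\}$. This proves assertion 1.

**Step 3: the spectral gap.** Define $v'$ and $\partial'$ as before, using $\mathbb P'$. For any pair $U$, one of $U\setminus U_*$ and $U^c\setminus U_*$ has $v\le1$. Applying (9) to it and dividing by $\mathbb P(\mathcal E)$ gives
$$\partial'(U)\ge\tfrac14\min\{v'(U),2-v'(U)\}.$$
Subtract a common constant from $\phi$ and $\psi$ so that $0$ is a median of the equal mixture of the $\mathbb P'$-laws of $\phi(x)$ and $\psi(y)$. For $t>0$, the pair $(\{\phi_+^2>t\},\{\psi_+^2>t\})$ then has $v'\le1$. Put $N_\pm=\mathbb E'[\phi_\pm(x)^2+\psi_\pm(y)^2]$. Integration in $t$ and the Cauchy–Schwarz inequality give
$$\tfrac14N_+\le\mathbb E'|\phi_+^2-\psi_+^2|\le\big(2N_+\,\mathbb E'(\phi_+-\psi_+)^2\big)^{1/2}.$$
Thus $N_+\le32\,\mathbb E'(\phi_+-\psi_+)^2$, and likewise for $N_-$. Adding these bounds proves (8), because $(\phi_+-\psi_+)^2+(\phi_--\psi_-)^2\le(\phi-\psi)^2$. □

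The next proof runs the proximal sampler [15], also used in [9], restricted to $\mathcal E$. We use the forward–backward martingale decomposition of Lyons and Zheng [16], in the spirit of its discrete form [19]. It lets us work only with the law of $y$ given $x$, and never with the unknown law of $x$ given $y$. A related passage from a scalar spectral gap to arbitrary norms, at logarithmic cost, appears in [18].

We fix $C_0=3000$. Constants have not been optimised.

**Proposition 2.2.** *Under Assumption 2.1, let $L\ge1$ and $\sigma\ge C_0\rho_0\sqrt L$. Every convex 1-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R^+$ satisfies*
$$\mathbb P\Big(\varphi(\xi)\le3\,\mathbb E\varphi(\sigma Z)+C_0\rho_0+\rho_0\sqrt n\,e^{-L}\Big)\ge\frac12 .$$

*Proof.* We keep the notation of Lemma 2.2.

**Step 1: moments under $\mathbb P'$.** Let $v$ be a unit vector. Apply (8) with both functions equal to $z\mapsto v^Tz$ clipped to $[-K,K]$. The right side is at most $32\cdot\frac43\theta^2\le43\theta^2$. Write the variance using two independent copies and let $K\to\infty$. Fatou's lemma shows that $v^Tx\in L^2(\mathbb P')$ and
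$$\operatorname{Var}'(v^Tx)\le43\theta^2. \tag{10}$$
Let $\bar x=\mathbb E'x$. Since $\mathbb P'(v^Tx\le\rho_0)\ge1/4$ for every unit $v$, Chebyshev's inequality gives $|\bar x|\le\rho_0+2\sqrt{43}\,\theta\le14\theta$.

Put $b(x)=\mathbb E'[y-x\mid x]$. Assertion 1 of Lemma 2.2 and Cauchy–Schwarz give $|b(x)|\le2\theta$.

**Step 2: a reversible chain.** Draw $x_0$ from the $\mathbb P'$-law of $x$. Then draw $y_1,x_1,\dots,y_k,x_k$ successively from the two conditional laws of $(x,y)$ under $\mathbb P'$. This sequence has the same law as its reversal.

By (8), centred variables $\phi(x)$ and $\psi(y)$ of variance one have correlation at most $31/32$. Each of the two conditional expectations therefore contracts centred $L^2$ functions by this factor. With (10), we get
$$\mathbb E\big|\mathbb E[x_k\mid x_0]-\bar x\big|\le(31/32)^{2k}\sqrt{43n}\,\theta\le7\theta\sqrt n\,e^{-k/16}. \tag{11}$$
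Define
$$M=\sum_{i=1}^k\big(y_i-x_{i-1}-b(x_{i-1})\big),\qquad M'=\sum_{i=1}^k\big(y_i-x_i-b(x_i)\big).$$
These vectors have the same law by reversibility, and
$$M'-M=x_0-x_k+b(x_0)-b(x_k). \tag{12}$$

**Step 3: Gaussian domination.** Suppose that $V$ has density at most $4$ with respect to the standard Gaussian law. We claim that $\mathbb E\psi(V-\mathbb EV)\le\mathbb E\psi(8Z)$ for every convex Lipschitz $\psi$. Both vectors are centred, so after subtracting an affine function we may assume $\psi\ge0=\psi(0)$. With an independent copy $\tilde V$,
$$\mathbb E\psi(V-\mathbb EV)\le\mathbb E\psi(V-\tilde V)\le\tfrac12\mathbb E\psi(2V)+\tfrac12\mathbb E\psi(-2V)\le4\,\mathbb E\psi(2Z)\le\mathbb E\psi(8Z).$$
Conditionally on the past, each summand of $M$ has the form $\theta(V-\mathbb EV)$. Replacing the summands by independent Gaussian vectors, starting from the last one, yields $\mathbb E\psi(M)\le\mathbb E\psi(8\theta\sqrt k\,Z)$. Hence
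$$\mathbb E\varphi(M'-M)\le\tfrac12\mathbb E\varphi(2M')+\tfrac12\mathbb E\varphi(-2M)\le\mathbb E\varphi(16\theta\sqrt k\,Z).$$

**Step 4: conclusion.** Take the conditional expectation of (12) given $x_0$. Jensen's inequality, the Lipschitz property, Step 1 and (11) give
$$\mathbb E'\varphi(x)\le Q:=\mathbb E\varphi(16\theta\sqrt k\,Z)+18\theta+7\theta\sqrt n\,e^{-k/16}.$$
By Markov's inequality under $\mathbb P'$, we have $\mathbb P(\varphi(\xi)\le3Q)\ge\frac34\cdot\frac23=\frac12$.

Choose $k=\lceil16(L+6)\rceil\le113L$. Then $16\theta\sqrt k\le\sigma$, $54\theta\le C_0\rho_0$ and $21\theta e^{-k/16}\le\rho_0e^{-L}$. The result follows because $t\mapsto\mathbb E\varphi(tZ)$ is convex and even, hence nondecreasing on $\mathbb R^+$. □

### 2.2 Decomposability and compatibility

The next two notions, taken from [1, 4], serve only to evaluate $\mathcal R_F$ when $F$ is a multiple of a norm $\|\cdot\|$.

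- **Decomposability.**

  **Assumption 2.2.** *There is a set $\mathbb A\subset\mathbb B$ such that each $\beta\in\mathbb A$ has a linear operator $\mathcal P_\beta$ for which, with $\mathcal P_\beta^\perp=I-\mathcal P_\beta$,*
  $$\|\beta\|-\|\beta+u\|\le\|\mathcal P_\beta u\|-\|\mathcal P^\perp_\beta u\|\qquad\text{for all }u\in\mathcal H .$$

- **Compatibility factor.** For $c_0>0$, let
  $$\mu_{c_0}(\beta)=\inf\big\{\mu>0:\ \|\mathcal P_\beta u\|\le\mu\|\mathbb Xu\|_n\text{ whenever }\|\mathcal P_\beta^\perp u\|\le c_0\|\mathcal P_\beta u\|\big\}.$$

## 3 Main results and oracle inequalities

**Theorem 3.1.** *Let Assumption 2.1 hold, let $F$ be any convex penalty, and let $L\ge1$ and $\sigma\ge C_0\rho_0\sqrt L$. Let $\hat\beta$ solve (3) with penalty $\sigma F$. For every $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb B}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+36\sigma^2\mathcal R_F(\beta)\Big]+4\rho_0^2\Big(e^{-2L}+\frac{C_0^2}n\Big)+\frac{4\rho(\delta)^2}n .$$
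*In particular, if $\mathcal R_F(\beta)\le R$ with $R\in[1/n,1]$, the choice $\sigma=C_0\rho_0\sqrt{\log(e/R)}$ gives at $\beta$ a remainder of order $\rho_0^2R\log(e/R)+\rho(\delta)^2/n$.*

*Proof.* Fix $\beta$ with $\mathcal R_F(\beta)<\infty$. The function $\varphi=\sqrt n\,\Delta_{\sigma F,\beta}$ is nonnegative, convex and 1-Lipschitz, and $\mathbb E\varphi(\sigma Z)\le\sigma\sqrt{n\mathcal R_F(\beta)}$. By Proposition 2.2 and Lemma 2.1, with probability at least $1-\delta$,
$$\Delta_{\sigma F,\beta}(\xi)\le3\sigma\sqrt{\mathcal R_F(\beta)}+\rho_0e^{-L}+\frac{C_0\rho_0}{\sqrt n}+\frac{\rho(\delta)}{\sqrt n}.$$
Square this inequality and apply Proposition 2.1. For each $\beta$ we obtain a deterministic upper bound on the $(1-\delta)$-quantile of the loss. The infimum over $\beta$ is therefore also such a bound. □

For a norm, the Gaussian remainder is controlled by the localised supremum
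$$W_s(z)=\sup\{\langle z,\mathbb Xu\rangle_n:\ \|u\|\le\sqrt s,\ \|\mathbb Xu\|_n\le1\}.$$

**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $s>0$ and $R\in[1/n,1]$ satisfy $\mathbb EW_s(Z)\le4\sqrt R$. Let $\hat\beta$ solve (3) with penalty $\lambda\|\cdot\|$, where*
$$\lambda\ge32C_0\rho_0\sqrt{R\log(e/R)/s}.$$
*For every $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb A}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+24\lambda^2\max\{s,\mu_3^2(\beta)\}\Big]+\frac{4\rho(\delta)^2}n. \tag{13}$$

*Proof.* Put $w=8\sqrt R$ and $F=4ws^{-1/2}\|\cdot\|$. Fix $\beta\in\mathbb A$ with $K=\max\{1,\mu_3(\beta)/\sqrt s\}<\infty$. With probability at least $1/2$ we have $W_s(Z)\le w$, and then
$$\langle Z,\mathbb Xu\rangle_n\le w\max\{\|u\|/\sqrt s,\ \|\mathbb Xu\|_n\}\qquad\text{for all }u.$$
On this event we bound the left side of (6) at $z=Z$.

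**Case 1.** If $\|u\|\le\sqrt s\|\mathbb Xu\|_n$, the triangle inequality bounds it by $3w\|\mathbb Xu\|_n$.

**Case 2.** Otherwise, Assumption 2.2 bounds it by $ws^{-1/2}(3\|\mathcal P_\beta u\|-\|\mathcal P_\beta^\perp u\|)$. If this is positive, then $u$ lies in the cone defining $\mu_3(\beta)$, so it is at most $3wK\|\mathbb Xu\|_n$.

Thus $\Delta_{F,\beta}(Z)$ has a median at most $24K\sqrt R$. By the Gaussian Poincaré inequality, its variance is at most $1/n\le R$. Mean and median differ by at most one standard deviation, so $\mathcal R_F(\beta)\le26^2K^2R$.

Apply Theorem 3.1 with $L=\log(e/R)$ and $\sigma=\lambda\sqrt{s/R}/32$. Then $36\sigma^2\mathcal R_F(\beta)\le23.8\lambda^2sK^2$, while $4\rho_0^2(e^{-2L}+C_0^2/n)\le8\sigma^2R=\lambda^2s/128$. This proves (13). □

**Remark 3.1.** The bound of [1, Theorem 3.1] is recovered when its hypothesis $\mathbb P(\Omega)\ge1/2$ is available. For $\lambda>2\tau$ and $c_0=(\lambda+2\tau)/(\lambda-2\tau)$, the computation in Case 2 gives $\Delta_{\lambda\|\cdot\|,\beta}(\xi)\le(\tau+\lambda/2)\mu_{c_0}(\beta)$ on $\Omega$. Concentration at the deviation $kc\sqrt n$ used in [1] then gives the remainder
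$$\big((\tau+\lambda/2)\mu_{c_0}(\beta)+kc\big)^2\le(\tau+k+\lambda/2)^2\big(\mu_{c_0}^2(\beta)+c^2\big).$$

We now consider the two product laws studied in [1], whose functions $\gamma$ come from [2]. Below, $R\in[1/n,1]$ bounds the Gaussian remainder, and constants depend only on $\alpha$ or $r$.

- **A heavy tailed example.** For the marginal density $\frac\alpha2(1+|t|)^{-1-\alpha}$, $\alpha>2$, one has $\gamma(\varepsilon)=c_\alpha(n/\varepsilon)^{2/\alpha}$. The remainder is of order
  $$n^{2/\alpha}\Big(R\log\frac eR+\frac{\delta^{-2/\alpha}}n\Big).$$

- **A sub-exponential example.** For a marginal density proportional to $e^{-|t|^r}$, $0<r<1$, one has $\gamma(\varepsilon)=k_r\log^{2/r-2}(2n/\varepsilon)$. The remainder is at most of order
  $$\log^{2/r-2}(2n)\,R\log\frac eR+\frac{\log^2(1/\delta)\log^{2/r-2}(2n/\delta)}n .$$

The proofs use only the conclusion of Lemma 2.1 and the centring condition. Both bounds therefore persist if the noise is replaced by its image under any odd 1-Lipschitz map, which may create nonlinear dependence between the coordinates.

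## 4 Application to the Lasso and the group Lasso

Take $\mathcal H=\mathbb B=\mathbb R^p$. Let $G_1,\dots,G_M$ partition the coordinates into groups of size at most $T$, and let $\|u\|=\sum_k|u_{G_k}|$. Assumption 2.2 holds for every $\beta$, with $\mathcal P_\beta$ the projection onto the groups where $\beta$ is nonzero. The Lasso is the case $T=1$, $M=p$.

The following estimate is Maurey's sampling argument; see [3] for $T=1$.

**Lemma 4.1.** *Suppose that each submatrix $\mathbb X_{G_k}$ has spectral norm at most $\sqrt n$. For $s\in\{1,\dots,M\}$ and $R=s\max\{T,\log(eM/s)\}/n$, we have $\mathbb EW_s(Z)\le4\sqrt R$.*

*Proof.* Let $\|u\|\le\sqrt s$ and $\|\mathbb Xu\|_n\le1$. Consider the random vector equal to $\sqrt s\,\mathbb X_{G_k}u_{G_k}/|u_{G_k}|$ with probability $|u_{G_k}|/\sqrt s$, and to zero with the remaining probability. The average $V$ of $s$ independent copies satisfies $\mathbb EV=\mathbb Xu$ and $\mathbb E\|V\|_n^2\le2$. It lies in the column span of at most $s$ groups.

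Hence $W_s(z)\le\sqrt2\max_{|J|=s}\|\Pi_Jz\|_n$, where $\Pi_J$ projects onto the column span of the groups in $J$. Since $\mathbb Ee^{|\Pi_JZ|^2/4}\le2^{sT/2}$, Jensen's inequality gives
$$\mathbb EW_s(Z)^2\le\frac8n\log\Big[\binom Ms2^{sT/2}\Big]\le12R.\qquad\square$$

### 4.1 Application to the Lasso

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\|\mathbb Xe_j\|_n\le1$ for all $j$. Let $s\in\{1,\dots,p\}$ satisfy $R=s\log(ep/s)/n\le1$, and take*
$$\lambda=32C_0\rho_0\sqrt{\frac{\log(ep/s)\log(e/R)}n}.$$
*There is an absolute constant $C$ such that, for every $\delta\in(0,1/2)$, the Lasso satisfies with probability at least $1-\delta$*
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb R^p}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+C\rho_0^2\max\Big\{1,\frac{\mu_3^2(\beta)}s\Big\}R\log\frac eR\Big]+\frac{4\rho(\delta)^2}n .$$

*Proof.* Combine Lemma 4.1 and Corollary 3.1. □

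The tuning parameter does not depend on $\delta$. If $s$ is unknown, (13) still applies with $\lambda=32C_0\rho_0\sqrt{\log(ep)\log(en)/n}$.

### 4.2 A matching lower bound

In this subsection $p\ge n$ and $R=s\log(ep/s)/n\le c_*$, for a sufficiently small absolute constant $c_*$. Put
$$\Lambda=\log(ep/s),\qquad\ell=\log(e/R),\qquad m=\lceil80\Lambda/\ell\rceil .$$
Then $\ell\le\Lambda$, so $80nR/\ell\le sm\le81nR/\ell$.

We need a design that is sparse and has a small compatibility factor. The argument for (14) below is that of [6]; expander designs for the Lasso were studied in [10].

**Lemma 4.2.** *There is a matrix $B\in\{0,1\}^{(n-1)\times(p-1)}$ with $m$ ones in each column, such that any $k\le2s$ columns meet at least $19mk/20$ rows. The design*
$$\mathbb X=\begin{pmatrix}\sqrt n&0\\0&\sqrt{n/m}\,B\end{pmatrix}$$
*satisfies $\|\mathbb Xe_j\|_n=1$ for all $j$, and $\mu_3^2(\beta)\le8s$ for every $s$-sparse $\beta$.*

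*Proof.* Take $m$ disjoint sets of $n'=\lfloor(n-1)/m\rfloor\ge n/(2m)$ rows. In each column, place a single one in each set, uniformly and independently.

Expose the ones of $k$ given columns successively. Each falls in an already occupied row with conditional probability at most $k/n'$. The probability that some $k$ columns violate the expansion property is therefore at most
$$\big[(ep/k)\,2^m(k/n')^{m/20}\big]^k .$$
Since $m\ge20$, the bracket is nondecreasing in $k$. For $k\le2s$ and $c_*$ small, it is at most
$$e^\Lambda\big[2(324R)^{1/20}\big]^m\le e^{\Lambda-m\ell/40}\le e^{-\Lambda}.$$
The sum over $k$ is less than one, so $B$ exists.

Given $u'\in\mathbb R^{p-1}$, order its coordinates by decreasing modulus and cut them into consecutive blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller. Let $c_j$ count the ones of the $j$th column that lie in rows met by earlier columns. Expansion gives $\sum_{j\le k}c_j\le mk/20$ for $k\le s$. By Abel summation,
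$$|Bu'_{S_0}|_1\ge\sum_{j\le s}(m-2c_j)|u'_j|\ge\tfrac9{10}m|u'_{S_0}|_1 .$$

Let $I$ be the set of rows met by $S_0$, so that $|I|\le ms$. For $l\ge1$, expansion of $S_0\cup S_l$ shows that the columns of $S_l$ have at most $ms/10$ ones in $I$. The corresponding coordinates of $u'$ have modulus at most $|u'_{S_{l-1}}|_1/s$. Together, these blocks contribute at most $m|u'|_1/10$ to the $\ell_1$ norm on $I$. By Cauchy–Schwarz,
$$\sqrt{s/m}\,|Bu'|\ge\tfrac9{10}|u'_{S_0}|_1-\tfrac1{10}|u'|_1. \tag{14}$$
Finally, if $u=(u_1,u')$, $|S|\le s$ and $|u|_1\le4|u_S|_1$, then
$$\sqrt{2s}\,\|\mathbb Xu\|_n\ge|u_1|+\sqrt{s/m}\,|Bu'|\ge\tfrac9{10}|u_S|_1-\tfrac1{10}|u|_1\ge\tfrac12|u_S|_1.\qquad\square$$

**Theorem 4.2.** *Let $p\ge n$ and $R\le c_*$. Let $\gamma$ be nonincreasing and satisfy $\gamma(\varepsilon/2)\le D\gamma(\varepsilon)$ on $(0,1/4]$. For the design of Lemma 4.2, there is a symmetric noise law satisfying (2) with the following property. For every estimator $\tilde{\mathbf f}$ and every $\delta\in(0,1/8]$, there is an $s$-sparse $\beta$ such that, when $\mathbf f=\mathbb X\beta$,*
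$$\mathbb P\Big(\|\tilde{\mathbf f}-\mathbf f\|_n^2\ge\frac c{D^6}\Big[\gamma(2^{-7})\,R\log\frac eR+\frac{\rho(\delta)^2}n\Big]\Big)\ge2\delta .$$
*Here $c>0$ is an absolute constant.*

*Proof.* **Step 1: the noise.** Extend $\gamma$ by the constant $\gamma(1/4)$ beyond $1/4$. Let $\zeta_1,\dots,\zeta_n$ be independent with density $e^{-|t|}/2$. This law satisfies $\operatorname{Var}g(\zeta_1)\le4\,\mathbb Eg'(\zeta_1)^2$; see [8]. Let $H$ be the odd function with $H'(t)=\frac12\sqrt{\gamma(e^{-|t|})}$, and put
$$b=\tfrac12\sqrt{\gamma(1/4)},\qquad\xi=(H(\zeta_1),b\zeta_2,\dots,b\zeta_n).$$
For a function $h$ of one variable, let $g=h\circ H$. Let $\tilde g$ be $g$ with its argument clipped to $|t|\le\log(1/\varepsilon)$. The two functions differ with probability at most $\varepsilon$, so
$$\operatorname{Var}g(\zeta_1)\le\mathbb E\big(g(\zeta_1)-\mathbb E\tilde g(\zeta_1)\big)^2\le\operatorname{Var}\tilde g(\zeta_1)+\varepsilon(\sup h-\inf h)^2 .$$
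Moreover $\operatorname{Var}\tilde g(\zeta_1)\le\gamma(\varepsilon)\mathbb Eh'(\xi_1)^2$. Thus $\xi_1$ satisfies (2). The other coordinates have Poincaré constant at most $4b^2\le\gamma(\varepsilon)$. Subadditivity of the variance gives (2) for $\xi$.

**Step 2: the complexity term.** By the sparse Varshamov–Gilbert lemma [17, Lemma 4.10], there is a family $\mathcal J$ of $s$-subsets of $\{2,\dots,p\}$ with pairwise symmetric differences of size at least $s/2$ and
$$\log|\mathcal J|\ge\tfrac s5\log\tfrac{p-1}s\ge s\Lambda/10 .$$
Put $a=b\ell/4000$ and $\beta_J=a\sqrt{m/n}\,1_J$, so that $\mathbb X\beta_J=(0,aB1_J)$.

Shifting the law of $b\zeta_i$ by $t$ costs at most $|t|/b$ in Kullback–Leibler divergence. The divergence of the model $\beta_J$ from the model $0$ is therefore at most $ams/b\le s\Lambda/49$. By Fano's inequality, for $c_*$ small, every test of $J$ has average error probability at least $1/2$.

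By expansion, any $k\le2s$ columns meet at least $9mk/10$ rows exactly once. For $J\ne J'$ this gives
$$\|\mathbb X(\beta_J-\beta_{J'})\|_n^2\ge\frac{9a^2ms}{20n}\ge\frac{36a^2R}\ell .$$
Hence, for some $J$, with probability at least $1/2$ the loss is at least $9a^2R/\ell$. This is an absolute constant times $\gamma(1/4)R\ell$, and $\gamma(1/4)\ge D^{-5}\gamma(2^{-7})$.

**Step 3: the confidence term.** Put
$$t_\delta=H\Big(\log\frac1{4\delta}\Big)=\frac12\int_{4\delta}^1\sqrt{\gamma(t)}\,\frac{dt}t .$$
The density of $\xi_1$ is symmetric and unimodal, because $H'$ is nondecreasing on $\mathbb R^+$. For $\beta=0$ and $\beta=2t_\delta e_1/\sqrt n$, the minimum of the two densities of $\mathbf Y$ therefore has integral $\mathbb P(|\xi_1|>t_\delta)=4\delta$. Under one of these two models, the loss is at least $t_\delta^2/n$ with probability at least $2\delta$.

By monotonicity and doubling,
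$$\rho(\delta)\le\frac2{\log2}\int_{\delta/16}^{1/16}\sqrt{\gamma(t)}\,\frac{dt}t\le\frac{2D^3}{\log2}\int_{4\delta}^4\sqrt{\gamma(t)}\,\frac{dt}t\le18D^3t_\delta .$$
The last inequality uses $4\delta\le1/2$ and the fact that $\gamma$ is constant on $[1/2,4]$. Choosing the larger of the bounds from Steps 2 and 3 completes the proof. □

Theorems 4.1 and 4.2 identify (5) as the minimax rate at confidence $1-\delta$, in the worst case over symmetric noises satisfying (2) and normalised designs with $\mu_3^2\le8s$ on $s$-sparse vectors. In particular, the factor $\log(e/R)$ in Theorem 3.1 cannot be removed, even when $\gamma$ is constant.

### 4.3 Application to special distributions

Fix $\delta$ and suppose that $\mu_3^2(\beta)$ is of order $s$.

In the heavy tailed example, the bound of [1, Theorem 4.1] is at least of order $s\,n^{2/\alpha-1}p^{2/\alpha}$. Theorem 4.1 replaces $p^{2/\alpha}$ by $\log(ep/s)\log(e/R)$. This is optimal over the class of noises with the same function $\gamma$. We do not claim optimality for the product law itself, where independence also permits truncation.

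In the sub-exponential example, we obtain $\log^{2/r-2}(2n)\,R\log(e/R)$. For this product law, subadditivity of $t\mapsto t^r$ bounds the divergence in Step 2 above by $a^rms$. Taking $a^r=\ell/4000$ gives the lower bound $c_rR\log^{2/r-1}(e/R)$. The upper bound is thus optimal for this law too, when $p\ge n$ and $R\le\min\{c_*,n^{-\kappa}\}$ for a fixed $\kappa>0$.

### 4.4 Application to the group Lasso

**Theorem 4.3.** *Let Assumption 2.1 and the hypotheses of Lemma 4.1 hold, with $R=s\max\{T,\log(eM/s)\}/n\le1$. Take $\lambda=32C_0\rho_0\sqrt{R\log(e/R)/s}$. Then the group Lasso satisfies the oracle inequality of Theorem 4.1, with this value of $R$ and with the compatibility factor of the group norm.*

*Proof.* Apply Corollary 3.1, using Lemma 4.1. □

In the heavy tailed example, the dependence on the number of groups is therefore logarithmic, whereas [1, Theorem 4.3] contains the factor $M^{2/\alpha}$.

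## Conclusion

Under a weak Poincaré inequality, every convex penalty keeps its Gaussian oracle remainder $R$, up to the squared noise scale and a factor $\log(e/R)$. The tails of the noise contribute only the additive term $\rho(\delta)^2/n$. For sparse regression and doubling $\gamma$, both terms are necessary in the worst case, and the Lasso attains them with a tuning parameter that does not depend on the confidence level.
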